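# Tight Lower Bounds for Variance-Reduced Stochastic Three-Operator Splitting with a Nonconvex Proximal Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment planning for FLASH radiotherapy minimizes an average of $N$ smooth losses under a nonconvex minimum-weight constraint. Bian, Liu, Zhang, Gao and Cai introduced stochastic three-operator splitting (STOS) for such problems, and analyzed it with variance-reduced estimators under a small-step condition. In this paper, we determine up to absolute constants how far that condition can be relaxed on their general nonconvex class. For $\beta$-smooth losses, batch size $b$ and large $N/b$, SAGA can fail once the step exceeds a constant multiple of $b^{3/2}/(\beta N)$. On a problem with lattice variables and a convex average loss, the objective then tends to infinity with probability at least $9/10$. The same holds for SVRG with epochs of length about $N/b$. For small $\varepsilon$, initial gap $\Delta$ and constant steps up to $2/\beta$, we show that both estimators need $\Omega((b+N/\sqrt b)\beta\Delta/\varepsilon^2)$ component gradients to reach an $\varepsilon$-stationary point, and that this order is attained. Thus bounded batches give no worst-case gain over exact gradients, unlike in unconstrained optimization. For SAGA, the bound holds under the minimum-weight constraint itself. The individual losses in these examples are nonconvex.

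**Keywords.** Nonconvex optimization · stochastic three-operator splitting · variance reduction · lower bounds · minimum-weight constraint

**AMS subject classifications.** 90C15 · 90C26 · 90C60

## 1 Introduction

### 1.1 Background

A proton spot can be delivered only if its weight reaches a machine minimum $\alpha>0$. A treatment plan must therefore lie in the nonconvex set
$$C=\big(\{0\}\cup[\alpha,\infty)\big)^n. \tag{1.1}$$
The planning objective is a sum over a very large number of voxels, so exact gradients are expensive. Bian, Liu, Zhang, Gao and Cai [1] address both difficulties by combining Davis–Yin splitting [2] with stochastic gradients. Their analysis treats SAGA, SVRG, SAG and SARAH together, and allows a nonconvex proximal term.

That analysis sees a variance-reduced estimator only through the size of its error. It never uses the fact that SAGA and SVRG are unbiased. In unconstrained optimization, unbiasedness permits much longer steps at small batch sizes, so one may expect that the step-size condition of [1] can be relaxed in the same way.

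We show that it cannot. A nonconvex projection can turn a zero-mean error into a persistent uphill drift, and the resulting motion regenerates the error.

### 1.2 Model and Algorithm

We consider
$$\min_{x\in\mathbb R^n}\ \Phi(x):=F(x)+G(x)+H(x),\qquad H=\frac1N\sum_{i=1}^N H_i,\quad N\ge2. \tag{1.2}$$
Here $F$ is $L$-smooth, each $H_i$ is $\beta$-smooth, and $G$ is proper and closed. No convexity is assumed.

> **Algorithm 1 (STOS [1]).** Choose $\gamma>0$ and $z_0\in\operatorname{dom}G$, and put $x_0=z_0+\gamma\nabla F(z_0)$. For $t\ge0$, compute
> $$y_{t+1}\in\operatorname{prox}_{\gamma F}(x_t),\qquad z_{t+1}\in\operatorname{prox}_{\gamma G}(2y_{t+1}-\gamma v_t-x_t),\qquad x_{t+1}=x_t+z_{t+1}-y_{t+1},$$
> where $v_t$ is an estimate of $\nabla H(y_{t+1})$.

We use this initialization so that bounds can be stated in terms of $\Delta:=\Phi(z_0)-\inf\Phi$. If $F=0$, then $y_{t+1}=x_t=z_t$ and
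$$x_{t+1}\in\operatorname{prox}_{\gamma G}(x_t-\gamma v_t). \tag{1.3}$$
Our main examples have $F=0$, so they also apply to proximal SAGA and proximal SVRG.

### 1.3 Related work

Below, $b$ is the batch size, and complexity means the number of component gradients in units of $\beta\Delta/\varepsilon^2$.

When $F=G=0$, Reddi et al. [3, 4] proved that SVRG and a variant of SAGA admit steps of order $b/(\beta N^{2/3})$ for $b\le N^{2/3}$. The complexity is then $O(N^{2/3})$, even for $b=1$. Allen-Zhu and Hazan [5] obtained the same complexity for SVRG. The lower bounds that hold for all algorithms have order $\sqrt N$ [6, 7], and do not depend on the batch size.

When $F=0$ and $G$ is convex, the analysis of Reddi et al. [8] gives complexity $O(N)$ for $b=1$ and $O(N^{2/3})$ for $b=N^{2/3}$. They asked whether constant batches can improve on the proximal gradient method. Li and Li [9] proved the bound $O(b+N/\sqrt b)$ for a proximal SVRG method. Recursive estimators attain $O(\sqrt N)$, for convex $G$ [10] and for nonconvex $G$ [11]. Driggs et al. [12] developed the mean-squared-error framework that [1] adopts. Gao, Rodomanov and Stich [13] discuss the noise floor of plain proximal SGD, which is the obstruction that variance reduction is designed to remove.

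When $F\neq0$, step sizes for nonconvex splitting with exact gradients are studied in [14, 15, 16]. The bounds of Themelis and Patrinos [14] for $H=0$ come with matching examples. We know of no earlier example showing that the term $N/\sqrt b$ is necessary for SAGA or SVRG at small batch sizes.

Our constructions borrow the idea of a ratchet, in which an asymmetry converts zero-mean noise into directed motion [17]. In our setting there is no external source of noise, since the error vanishes if the iterates stop moving.

### 1.4 Contributions

1. We determine the order of the largest safe step for each of the four estimators, when $L=\beta$, $N/b$ exceeds an absolute constant, and the epoch parameters are at least $2$ (Corollary 3.4). The main case is that of SAGA and SVRG, for which we construct a divergent example in dimension $N+1$ (Theorem 3.2).

2. We prove the complexity lower bound $\Omega(b+N/\sqrt b)$ for SAGA and for SVRG with any fixed epoch length, when $\varepsilon$ is small (Theorem 4.2). The instance depends on the batch size and epoch length, but it works for all constant steps $\gamma\le2/\beta$. At $b=1$, the bound exceeds the unconstrained upper bounds by a factor of order $N^{1/3}$.

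3. For SAGA, we show that the set (1.1) already produces this complexity, with nonconvex semialgebraic losses (Theorems 4.1 and 4.2).

**Notations and paper organization.** We write $\mathcal S(z)=\operatorname{dist}(0,\partial\Phi(z))$, where $\partial$ is the limiting subdifferential. The indicator function of $C$ is $\mathcal I_C$, and $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Constants in $O(\cdot)$ are absolute. Section 2 recalls the estimators. Section 3 treats step sizes, Section 4 treats the set (1.1) and complexity, and Section 5 concludes. All proofs are in Appendix A.

## 2 Notation and preliminaries

The batches $J_0,J_1,\dots$ are independent uniform subsets of $\{1,\dots,N\}$ of size $b$. Put $m=N/b$. For a family $(a_i)_{i\le N}$, write
$$\operatorname{Av}a=\frac1N\sum_{i=1}^Na_i,\qquad \operatorname{Av}_t a=\frac1b\sum_{i\in J_t}a_i .$$
We use the estimators as defined in [1, Section 2].

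**Definition 2.1 (SAGA and SVRG).** Given stored points $\varphi_t^i$, let $D_i=\nabla H_i(y_{t+1})-\nabla H_i(\varphi^i_t)$ and
$$v_t=\operatorname{Av}_tD+\frac1N\sum_i\nabla H_i(\varphi_t^i)=\nabla H(y_{t+1})+\operatorname{Av}_tD-\operatorname{Av}D. \tag{2.1}$$
SAGA starts with $\varphi_0^i=y_1$. It sets $\varphi^i_{t+1}=y_{t+1}$ for $i\in J_t$ and keeps the other stored points. SVRG with epoch length $q$ uses $\varphi_t^i=y_{q\lfloor t/q\rfloor+1}$ for all $i$.

**Definition 2.2 (SAG and SARAH).** SAG stores points as SAGA does, and uses $v_t=\frac1N\sum_i\nabla H_i(\varphi^i_{t+1})$. SARAH starts with $v_0=\nabla H(y_1)$. At each later iteration it takes $v_t=\nabla H(y_{t+1})$ with probability $1/p$, independently of the past and of the batches. Otherwise it takes
$$v_t=v_{t-1}+\frac1b\sum_{i\in J_t}\big(\nabla H_i(y_{t+1})-\nabla H_i(y_t)\big).$$

We associate with the estimators a memory length $\ell$ and an error constant $\sigma$:

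| | SAGA | SVRG | SAG | SARAH |
|---|---|---|---|---|
| $\ell$ | $m$ | $q$ | $m$ | $p$ |
| $\sigma$ | $2\beta N/b^{3/2}$ | $2\beta q/\sqrt b$ | $2\beta N/b$ | $\beta\sqrt{p/b}$ |

For both SAGA and SVRG, $\sigma=2\beta\ell/\sqrt b$.

Ties in a proximal step may be broken by any rule that depends only on the random choices made so far. All our results hold for every such rule.

## 3 Convergence analysis

We use the hypotheses of [1], with boundedness from below made explicit.

**Assumption 1.** The gradient of $F$ is $L$-Lipschitz, and the gradient of each $H_i$ is $\beta$-Lipschitz. The function $G$ is proper and closed, and $\operatorname{prox}_{\gamma G}$ has nonempty values for every $\gamma>0$. Moreover, $\inf\Phi>-\infty$.

An *instance* is a problem (1.2) satisfying Assumption 1, together with a starting point $z_0$.

### 3.1 Convergence for short steps

We first state the benchmark that our examples will match. It is a version for STOS of the mean-squared-error argument of [12], and we claim no novelty for its method.

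**Theorem 3.1.** *Suppose that Assumption 1 holds, and use any of the four estimators. If $\gamma\le 1/(12(L+\beta+\sigma))$, then*
$$\sum_{t\ge1}\mathbb E\,\mathcal S(z_t)^2\le\frac{7\Delta}{\gamma}.$$

### 3.2 Divergence for longer steps

**Theorem 3.2.** *There are absolute constants $K_0$ and $m_0$ with the following property. Use SAGA, or SVRG with $q\ge2$. Let $N/b\ge m_0$, $\beta,\varepsilon>0$ and $\gamma_0\ge K_0/\sigma$. Then there is an instance in dimension $N+1$ in which $F=0$, $H$ is convex, $G$ is the indicator function of $\mathbb R\times\delta\mathbb Z^N$ for some $\delta>0$, and*
$$\Delta\le\varepsilon^2\big(m/\beta+250\gamma_0\ell\big).$$
*For each $\gamma\in[0.9\gamma_0,\gamma_0]$, with probability at least $9/10$, the iterates on this instance satisfy*
$$\mathcal S(z_t)=\varepsilon\ \text{ for all }t,\qquad \Phi(z_t)\to+\infty,\qquad \sum_t\|x_{t+1}-x_t\|^2=\infty .$$

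**Remark.** The descent theorem of [1, Section 3.2] concludes that the last series converges almost surely when $\gamma$ is small enough. For $N/b\geq m_0$, Theorem 3.2 shows that no refinement can extend this conclusion to $\gamma\ge K_0/\sigma$.

The example has one continuous variable, which slides downhill. Its motion makes the stored gradients stale. The resulting error is large on $b$ lattice coordinates, and is balanced by a small error of the opposite sign on the others. Rounding keeps the first part and deletes the second. The lattice variables therefore move uphill, and they gain more objective value than the continuous variable loses.

For the two biased estimators, elementary quadratic examples suffice. They give failure in mean square.

**Proposition 3.3.** *In each of the following cases, there is a one-dimensional quadratic instance with $G=0$ and strongly convex $\Phi$ such that $\sup_t\mathbb E\,\mathcal S(z_t)^2=\infty$.*

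1. *SAG, with $m>3$, $L\ge\beta/2$ and $\gamma\ge6/\sigma$.*
2. *SARAH, with $m\ge2$, $p\ge2$ and $\gamma\ge8/\sigma$.*

Define the *critical step* $\gamma_c$ as the supremum of those $\bar\gamma$ such that, for every $\gamma\le\bar\gamma$ and every instance with the given parameters, STOS is well defined and $\sum_t\mathbb E\,\mathcal S(z_t)^2<\infty$.

**Corollary 3.4.** *Let $L=\beta$, $N/b\ge m_0$ and $p,q\ge2$. For each of the four estimators, $\gamma_c$ equals $1/(\beta+\sigma)$ up to absolute factors. In particular, for SAGA,*
$$\gamma_c=\Theta\Big(\frac1\beta\min\Big\{1,\frac{b^{3/2}}N\Big\}\Big).$$

## 4 The minimum-weight constraint and gradient complexity

### 4.1 The minimum-weight constraint

A lattice coordinate can cross infinitely many gaps, whereas a coordinate of (1.1) has only one. For SAGA we compensate by using fresh coordinates as the iteration proceeds.

**Theorem 4.1.** *Use SAGA. Let $N/b\ge m_0$, $\alpha,\beta>0$ and $\gamma_0\ge K_0/\sigma$, and put $\varepsilon_0=\alpha\sqrt b/\gamma_0$. For every integer $T\ge1$, there is an instance, in a dimension depending on $T$, with $F=0$, $G=\mathcal I_C$, semialgebraic $H_i$ and*
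$$\Delta=O\Big(\varepsilon_0^2\Big(\frac N{\beta\sqrt b}+\gamma_0m\log(NT)\Big)\Big)$$
*that has the following property. On an event of probability at least $9/10$, determined by the batches alone,*
$$\mathcal S(z_t)\ge\varepsilon_0\qquad\text{for all }t\le T\text{ and all }\gamma\in[0.9\gamma_0,\gamma_0].$$

Thus the number of nonstationary iterations can grow exponentially with the initial gap.

### 4.2 Gradient complexity

Short steps are slow on a linear function, and longer steps fail on the preceding examples. A direct sum covers both ranges.

**Theorem 4.2.** *There are absolute constants $c,K>0$ with the following property. Use SAGA or SVRG, with any $N\ge2$, $1\le b\le N$ and $q\ge1$. Let $\beta,\Delta,\varepsilon>0$ satisfy*
$$\beta\Delta/\varepsilon^2\ge K(N+\ell)\log(N+\ell).$$
*Then there is an instance with $F=0$ and initial gap at most $\Delta$ such that, for each $\gamma\in(0,2/\beta]$, the following holds with probability at least $9/10$. Every iterate computed within*
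$$c\Big(b+\frac N{\sqrt b}\Big)\frac{\beta\Delta}{\varepsilon^2}$$
*component gradient evaluations satisfies $\mathcal S(z_t)\ge\varepsilon$.*

*For SAGA, one can take $G=\mathcal I_C$ with a suitable $\alpha$. For SVRG, one can take $G$ to be the indicator function of a product of lines and one-dimensional lattices.*

**Remark.** For $L\le\beta$, Theorem 3.1 and Markov's inequality give a matching upper bound for SAGA, and for SVRG with $q=\lceil N/b\rceil$. At bounded $b$, the order is $N\beta\Delta/\varepsilon^2$, as for exact gradients.

Steps above $2/\beta$ do not help in the worst case. For $F=G=0$ and $H_i(x)=\beta x^2/2$, both estimators give $\mathbb Ex_t=(1-\gamma\beta)^tx_0$.

## 5 Conclusion

For large $N/b$, the mean-squared-error analysis of STOS gives the correct order of the step size on the general nonconvex class. A nonconvex proximal term can remove the whole benefit of unbiasedness. For small $\varepsilon$, SAGA and SVRG then need batches of order $N^{2/3}$ to reach their best worst-case complexity.

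These results have limits. The constants $m_0$ and $K$ are large, and we have not optimized them. Our examples do not settle the case of convex $G$, the case of convex least-squares losses, or the behavior of SVRG on (1.1). They also do not conflict with the experiments in [1], whose batch sizes $N/8$ and $N/16$ exceed $N^{2/3}$.

## A Proofs of main theorems

Throughout, $K_0$ and $m_0$ are sufficiently large absolute constants.

### A.1 Basic Lemmas

For fixed vectors $D_i$, the batch average has mean $\operatorname{Av}D$, and
$$\mathbb E\|\operatorname{Av}_tD-\operatorname{Av}D\|^2=\frac{N-b}{b(N-1)}\operatorname{Av}\|D-\operatorname{Av}D\|^2\le\frac1b\operatorname{Av}\|D\|^2. \tag{A.1}$$

Extend the batches to an i.i.d. sequence indexed by $\mathbb Z$. For SAGA and SAG, let $\tau_{i,t}=t-\max\{s<t:i\in J_s\}$. For SVRG, let $\tau_{i,t}=t\bmod q$. At time $t\ge0$, the stored point $\varphi_t^i$ has age $n_{i,t}=\min\{\tau_{i,t},t\}$; that is, $\varphi_t^i=y_{t+1-n_{i,t}}$.

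Call a sequence $(u_s)$ *adapted* if each $u_s$ is a function of $(J_r)_{r\le s}$. Define
$$(M_iu)_t=\sum_{s=t-\tau_{i,t}}^{t-1}u_s .$$

**Lemma A.1.** *For SAGA, SAG and SVRG, there are numbers $c_k\ge0$ with $\sum_{k\ge1}c_k\le2\ell$ such that, for every nonnegative adapted $u$, the variable $(M_iu)_t$ depends only on the batches before time $t$, and*
$$\|(M_iu)_t\|_2\le\sum_{k\ge1}c_k\|u_{t-k}\|_2 .$$

*Proof.* The first assertion is clear. For SVRG, take $c_k=\mathbf 1_{k<q}$. For SAGA and SAG, the term $u_{t-k}$ occurs exactly when $i\notin J_{t-k+1}\cup\dots\cup J_{t-1}$. This event is independent of $u_{t-k}$ and has probability $(1-1/m)^{k-1}$. Apply Minkowski's inequality with $c_k=(1-1/m)^{(k-1)/2}$, whose sum is at most $2m$. ∎

**Lemma A.2.** *Let $\xi_t=v_t-\nabla H(y_{t+1})$. For each of the four estimators,*
$$\sum_{t=0}^{T-1}\mathbb E\|\xi_t\|^2\le\sigma^2\sum_{t=1}^{T-1}\mathbb E\|y_{t+1}-y_t\|^2.$$

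*Proof.* Put $u_s=\|y_{s+2}-y_{s+1}\|$ for $s\ge0$, and $u_s=0$ for $s<0$. For SAGA, SVRG and SAG, this sequence is adapted and $\|y_{t+1}-\varphi_t^i\|\le(M_iu)_t$.

For SAGA and SVRG, (A.1) gives $\mathbb E\|\xi_t\|^2\le\frac{\beta^2}{bN}\sum_i\mathbb E(M_iu)_t^2$. For SAG, Jensen's inequality gives the same bound without the factor $1/b$. Now use Lemma A.1 and Young's convolution inequality.

For SARAH, $\xi_0=0$, and (A.1) gives
$$\mathbb E\|\xi_t\|^2\le(1-1/p)\,\mathbb E\|\xi_{t-1}\|^2+\frac{\beta^2}b\,\mathbb E\|y_{t+1}-y_t\|^2 .$$
Summing over $t$ proves the claim. ∎

**Lemma A.3 (maximal ergodic inequality [18, Chapter 1]).** *If $(Y_k)_{k\ge0}$ is stationary and nonnegative, then for every $\lambda>0$,*
$$\mathbb P\Big(\sup_{n\ge1}\frac1n\sum_{k<n}Y_k>\lambda\Big)\le\frac{\mathbb EY_0}\lambda .$$

### A.2 Proof of Theorem 3.1

Put $f=F+H$ and $y_0=z_0$. Since $\gamma L<1$, we have $y_1=z_0$. The updates give
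$$x_t=z_t+\gamma\nabla F(y_t)=y_{t+1}+\gamma\nabla F(y_{t+1})\qquad(t\ge0).$$
Let $d_t=y_{t+1}-y_t$, $s_t=z_{t+1}-z_t$ and $g_t=z_t-y_{t+1}$. Then
$$d_0=0,\qquad \|g_t\|\le\gamma L\|d_t\|,\qquad d_{t+1}=s_t-g_{t+1}+g_t.$$
The second step of the algorithm reads
$$z_{t+1}\in\operatorname{prox}_{\gamma G}\big(z_t-\gamma(\nabla f(z_t)+e_t)\big),\qquad e_t=\frac{g_t}\gamma+\nabla f(y_{t+1})-\nabla f(z_t)+\xi_t, \tag{A.2}$$
and $\|e_t\|\le2L\|d_t\|+\|\xi_t\|$.

Fix $T$, and put
$$S^2=\sum_{t<T}\mathbb E\|s_t\|^2,\qquad D^2=\sum_{t\le T}\mathbb E\|d_t\|^2,\qquad E^2=\sum_{t<T}\mathbb E\|e_t\|^2 .$$
These are finite, because only finitely many histories of length $T$ exist. We have $D\le S+2\gamma LD$, so $D\le6S/5$. Lemma A.2 then gives $\gamma E\le\gamma(2L+\sigma)D\le S/5$.

Comparing $z_{t+1}$ with $z_t$ in (A.2), and using the smoothness of $f$, we get
$$\Phi(z_{t+1})\le\Phi(z_t)-\Big(\frac1{2\gamma}-\frac{L+\beta}2\Big)\|s_t\|^2+\|e_t\|\,\|s_t\| .$$
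Summation and the Cauchy–Schwarz inequality yield $(\frac12-\frac1{24}-\frac15)S^2\le\gamma\Delta$. Hence $S^2\le4\gamma\Delta$.

The optimality condition for (A.2) gives
$$-s_t/\gamma-e_t+\nabla f(z_{t+1})-\nabla f(z_t)\in\partial\Phi(z_{t+1}).$$
Therefore $\sum_{t=1}^T\mathbb E\,\mathcal S(z_t)^2\le(1+\frac15+\frac1{12})^2S^2/\gamma^2\le7\Delta/\gamma$. ∎

### A.3 Proof of Theorem 3.2

**Step 1: the instance.** Put
$$V=\gamma_0\varepsilon,\qquad\delta=\frac{2V}{\sqrt b},\qquad R=\frac m{\gamma_0\beta}.$$
Write points of $\mathbb R^{N+1}$ as $(VW,\delta X)$, so that the constraint is $X\in\mathbb Z^N$. Start at $W=0$, $X=0$. Define
$$r=R+250\ell+\frac1b\sum_iX_i-W,\qquad h(r)=\int_0^r\min\Big\{1,\frac{\max\{s,0\}}R\Big\}\,ds,$$
$$H_j=\frac{V^2}{\gamma_0}\Big[h(r)-\frac{64}\ell\,W\,(X_j-\operatorname{Av}X)\Big].$$
The bilinear terms average to zero, so $H=\gamma_0\varepsilon^2h(r)$ is convex and nonnegative. Its initial value is at most $\gamma_0\varepsilon^2(R+250\ell)$, which is the stated bound on $\Delta$.

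In the original variables, the gradient of the first term of $H_j$ has Lipschitz constant at most $(1+m/4)/(\gamma_0R)\le\beta/2$. For the second term the constant is at most $32\sqrt b/(\gamma_0\ell)=64\beta/(\gamma_0\sigma)\le\beta/2$. Thus Assumption 1 holds. At every feasible point with $r\ge R$, we have $\mathcal S=\varepsilon$.

**Step 2: the recursion.** Let $g=\gamma/\gamma_0\in[0.9,1]$. Let $t_*$ be the first time at which $r_t<R$, and consider $t<t_*$. Denote by $a_i$ and $d_i$ the changes in $W$ and in $X_i-\operatorname{Av}X$, respectively, from $\varphi_t^i$ to $x_t$. We omit the index $t$ from these quantities.

The term $h(r)$ has the same gradient at the current point and at all stored points. Hence (1.3) and (2.1) give
$$W_{t+1}-W_t=g+\frac{64g}\ell(\operatorname{Av}_td-\operatorname{Av}d), \tag{A.3}$$
$$X_{i,t+1}-X_{i,t}=\operatorname{round}\Big(-\frac g4+\frac{16g}\ell a_i\mathbf 1_{i\in J_t}+e_i\Big),\qquad e_i=-\frac{16g}{\ell m}(a_i-\operatorname{Av}a+\operatorname{Av}_ta), \tag{A.4}$$
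where $\operatorname{round}$ denotes any nearest integer.

The number $\operatorname{round}(-g/4+s)$ is zero if $|s|<1/4$. Otherwise its absolute value is at most $|s|+3/4\le4|s|\le16s^2$. It follows that
$$|X_{i,t+1}-X_{i,t}|\le\frac{64}\ell|a_i|\mathbf 1_{i\in J_t}+4|e_i|, \tag{A.5}$$
$$X_{i,t+1}-X_{i,t}\ge\Big(\frac{16g}\ell a_i-1\Big)\mathbf 1_{i\in J_t}-16e_i^2 . \tag{A.6}$$
For $i\in J_t$, (A.6) uses $\operatorname{round}(s)\ge s-1/2$ and $|e_i|\le1/4+e_i^2$.

**Step 3: a stationary bound on the errors.** We construct a majorant by monotone iteration, in the manner of Loynes [19]. Given a nonnegative adapted sequence $(\Xi_t)_{t\in\mathbb Z}$, define at each time
$$\hat a_i=M_i(1+\Xi),\qquad \hat e_i=\frac{16}{\ell m}(\hat a_i+\operatorname{Av}\hat a+\operatorname{Av}_t\hat a),\qquad U_i=\frac{64}\ell\hat a_i\mathbf 1_{i\in J_t}+4\hat e_i,$$
$$\hat d_i=M_i(U_i+\operatorname{Av}U),\qquad \Xi'=\frac{64}\ell(\operatorname{Av}_t\hat d+\operatorname{Av}\hat d).$$

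Suppose that a family $(f_i)$ is independent of $J_t$ and that $\|f_i\|_2\le A$ for all $i$. Then $\|\operatorname{Av}_tf\|_2\le A$ and $\|f_i\mathbf 1_{i\in J_t}\|_2\le A/\sqrt m$. Combining this with Lemma A.1, we see that $\sup_t\|\Xi_t\|_2\le1$ implies, uniformly in $i$ and $t$,
$$\|\hat a_i\|_2\le4\ell,\qquad \|\hat e_i\|_2=O(m^{-1}),\qquad \|U_i\|_2=O(m^{-1/2}),$$
$$\|\hat d_i\|_2=O(\ell m^{-1/2}),\qquad \|\Xi'\|_2=O(m^{-1/2}). \tag{A.7}$$
For $m\ge m_0$, the last bound is at most $1$.

The map $\Xi\mapsto\Xi'$ is affine with nonnegative coefficients. By monotone convergence, its iterates from $\Xi=0$ increase to an adapted fixed point $\Xi$ that satisfies (A.7). The construction commutes with shifting the batches by one step for SAGA, and by $q$ steps for SVRG.

We claim that, for $0\le t<t_*$,
$$|W_{t+1}-W_t-g|\le\Xi_t,\qquad|X_{i,t+1}-X_{i,t}|\le U_{i,t}. \tag{A.8}$$
Indeed, if (A.8) holds before time $t$, then $n_{i,t}\le\tau_{i,t}$ gives $|a_i|\le\hat a_i$, $|e_i|\le\hat e_i$ and $|d_i|\le\hat d_i$. Then (A.3) and (A.5) give (A.8) at time $t$. Summing (A.8) over the age of a stored point also gives
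$$a_i\ge g\,n_{i,t}-(M_i\Xi)_t. \tag{A.9}$$

**Step 4: the uphill drift.** Since $16g^2\ge12$, inequalities (A.6), (A.8) and (A.9) imply
$$r_{t+1}-r_t\ge\frac{12}\ell\operatorname{Av}_t(n_{\cdot,t})-2-Z_t, \tag{A.10}$$
where
$$Z_t=\Xi_t+\frac{16}{\ell b}\sum_{i\in J_t}(M_i\Xi)_t+16m\operatorname{Av}(\hat e^{\,2}).$$
By (A.7) and Lemma A.1, $\mathbb EZ_t=O(m^{-1/2})$, which is at most $1/40$ for $m\ge m_0$. Apply Lemma A.3 with $\lambda=1/2$, to $(Z_t)$ for SAGA and to its averages over epochs for SVRG. With probability at least $19/20$,
$$\sum_{s<t}Z_s\le\frac{t+\ell}2\qquad\text{for all }t. \tag{A.11}$$

Next we show that
$$\frac1\ell\sum_{s<t}\operatorname{Av}_s(n_{\cdot,s})\ge\frac t4-Y\qquad\text{for all }t, \tag{A.12}$$
for a random variable $Y\ge0$ with $\mathbb EY\le\ell$.

For SVRG, the left side is at least $\lfloor t/q\rfloor(q-1)/2\ge(t-q)/4$, so we can take $Y=q/4$.

For SAGA, sampling $i$ at time $s$ advances its storage time by $n_{i,s}$. The left side therefore equals $t-\operatorname{Av}(n_{\cdot,t})$. Take $Y=\frac1N\sum_iY_i$, where $Y_i=\sup_{t\ge0}(n_{i,t}-3t/4)$. Suppose that $Y_i>k\ge0$. Then there is a time $s$, with $s=0$ or $i\in J_s$, after which $i$ misses at least $3s+4k-1$ consecutive batches. Hence
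$$\mathbb P(Y_i>k)\le\Big(1-\frac1m\Big)^{4k-1}\Big(1+\frac1m\sum_{s\ge1}\Big(1-\frac1m\Big)^{3s}\Big)\le4e^{-4k/m}.$$
Integrating over $k$ gives $\mathbb EY\le m$, which proves (A.12).

By Markov's inequality, $Y\le20\ell$ with probability at least $19/20$. If this and (A.11) both hold, summing (A.10) gives, for every finite $t\le t_*$,
$$r_t\ge R+250\ell+t-12Y-\frac{t+\ell}2\ge R+\frac t2 .$$
Thus $t_*=\infty$, $\mathcal S(z_t)=\varepsilon$ for all $t$, and $\Phi(z_t)\to\infty$. Since $r$ is affine, $\|x_t-x_0\|$ grows at least linearly. Finally,
$$\sum_{s<t}\|x_{s+1}-x_s\|^2\ge\frac{\|x_t-x_0\|^2}t\to\infty. \qquad ∎$$

### A.4 Proofs of Proposition 3.3 and Corollary 3.4

*SAG.* Put $\kappa=3/m<1$ and $a=\kappa/\gamma\le\beta$. Take $H_i(x)=ax^2/2$, $F(x)=-ax^2/4$ and $z_0=1$. The means $\eta_t=\mathbb Ey_{t+1}$ and $\zeta_t=\mathbb Ev_t/a$ satisfy
$$\zeta_t=(1-1/m)\zeta_{t-1}+\eta_t/m,\qquad(1-\kappa/2)\eta_{t+1}=\eta_t-\kappa\zeta_t,$$
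with $\zeta_{-1}=\eta_0=1$. The characteristic polynomial is
$$\pi(\omega)=\big((1-\kappa/2)\omega-1\big)(\omega-1+1/m)+\kappa\omega/m .$$
Its roots have positive sum, and their product is $(1-1/m)/(1-\kappa/2)>1$. Also $\pi(1)=\kappa/(2m)>0$. So both roots have modulus greater than one, whether they are real or complex.

Thus $(\eta_t,\zeta_{t-1})$ is unbounded. Since $\zeta$ is a moving average of $\eta$, the sequence $\eta$ is unbounded. Now $\mathbb Ez_{t+1}=(1-\kappa/2)\eta_{t+1}+(\kappa/2)\eta_t$ with $\kappa<1$, so boundedness of $\mathbb Ez_t$ would imply that of $\eta_t$. Since $\mathcal S(z)=a|z|/2$, the claim follows from Jensen's inequality.

*SARAH.* Take $F=0$, $z_0=1$ and $H_i(x)=a_ix^2/2$, where $a_i=\mu+\beta s_i/2$ and $0<\mu\le\beta/2$. The numbers $s_i$ sum to zero and equal $\pm1$, except for one zero if $N$ is odd. By (A.1) and $m\ge2$, the variance of $\operatorname{Av}_ta$ is at least $\beta^2/(16b)$.

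If there is no restart at time $t$, then $v_t=(1-\gamma\operatorname{Av}_ta)v_{t-1}$. Since $\gamma\ge8/\sigma$,
$$\mathbb Ev_t^2\ge(1-1/p)\big((1-\gamma\mu)^2+4/p\big)\,\mathbb Ev_{t-1}^2 .$$
For $p\ge2$ and small $\mu$, the factor exceeds one. As $\gamma v_t=z_t-z_{t+1}$, the sequence $\mathbb Ez_t^2$ is unbounded, and $\mathcal S(z)=\mu|z|$. ∎

*Corollary 3.4.* Theorem 3.1 gives the lower bound on $\gamma_c$. Theorem 3.2 and Proposition 3.3 give $\gamma_c=O(1/\sigma)$. Also $\gamma_c\le1/\beta$: for $F(x)=-\beta x^2/2$, $H_i=-F$ and $G=0$, the first proximal step is undefined when $\gamma>1/\beta$. ∎

### A.5 Proof of Theorem 4.1

One variable $u$ will move along a row of cells, each containing $N$ coordinates. As $u$ passes a cell, the SAGA error switches on most of its coordinates. Later, these coordinates supply the force that moves $u$ forward.

**Step 1: the instance.** With $K_1$ a large absolute constant, put
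$$P=\Big\lceil K_1\Big(\frac{\sqrt b}{\gamma_0\beta}+\log(NT)\Big)\Big\rceil,\qquad B=m\sqrt b,\qquad\Lambda=\frac{\alpha B}{\sqrt{3200}} .$$
Write points as $(2\alpha+\Lambda u,\ \alpha X)$, where $X=(X_{ik})$ with $1\le i\le N$ and $-2P\le k\le\lceil200T/m\rceil$. Start from $u=0$, with $X_{ik}=1$ for $k<0$ and $X_{ik}=0$ for $k\ge0$.

Fix two nondecreasing, piecewise polynomial $C^2$ functions $\chi$ and $s_0$ as follows.

- The function $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- The function $s_0$ is the identity on $[0,2]$, and $s_0'$ has compact support.

Put $s(X)=Bs_0(X/B)$ and
$$\lambda_k(u)=\frac5{32}-\frac1{32}\chi\Big(\frac{u-k}P-1\Big).$$
Define $H_j=(\alpha^2/\gamma_0)\Psi_j$, where
$$\Psi_j=\sum_{i,k}\lambda_k(u)s(X_{ik})-b\sum_k\chi(u-k)\Big(s(X_{jk})-\frac1N\sum_is(X_{ik})\Big). \tag{A.13}$$
The second term averages to zero over $j$, so $H\ge0$ on $C$. The initial value of $H$ is at most $\alpha^2NP/\gamma_0=\gamma_0mP\varepsilon_0^2$. This gives the stated bound on $\Delta$.

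We now check smoothness. We have $|s|=O(B)$, $|s'|=O(1)$ and $|s''|=O(1/B)$. At a given $u$, at most $P$ of the functions $\lambda_k$, and at most one of the functions $\chi(\cdot-k)$, have a nonzero first or second derivative. The block $\nabla^2_{XX}\Psi_j$ is diagonal. Therefore
$$\|\nabla^2_{XX}\Psi_j\|=O(b/B),\qquad \|\nabla^2_{uX}\Psi_j\|=O\big(b+\sqrt{N/P}\big),\qquad |\nabla^2_{uu}\Psi_j|=O\big(B(b+N/P)\big).$$
Returning to the original variables, and using $\sqrt{N/P}\le1+N/P$, we obtain
$$\|\nabla^2H_j\|=O\Big(\frac{b+N/P}{\gamma_0B}\Big)=O\Big(\frac{\sqrt b}{\gamma_0m}+\frac{\sqrt b}{\gamma_0P}\Big)=O\Big(\frac\beta{K_0}+\frac\beta{K_1}\Big).$$
This is at most $\beta$ for large $K_0$ and $K_1$.

**Step 2: the good event.** Let $\tau=\lceil Pm/400\rceil$. Let $\mathcal E$ be the event that every index occurs in every run of $\tau$ consecutive batches among $J_0,\dots,J_{T-1}$. Then
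$$\mathbb P(\mathcal E^c)\le NTe^{-P/400}\le1/10 .$$
The rest of the proof is deterministic on $\mathcal E$.

**Step 3: the induction.** Put $g=\gamma/\gamma_0$ and
$$\nu(u,X)=\frac1P\sum_k\chi'\Big(\frac{u-k}P-1\Big)\operatorname{Av}(X_{\cdot k}).$$
When all $X_{ik}$ lie in $[0,2]$, the $u$-derivative of the first term of (A.13) is $-N\nu/32$.

Only cells with $P<u-k<2P$ contribute to $\nu$. For $0\le u\le200T/m$, all these cells exist. Their weights form a Riemann sum for $\int\chi'=1$, so they add up to $1+O(1/P)$. Thus
$$\nu\in[0.85,1.05]\quad\text{if }\operatorname{Av}(X_{\cdot k})\in[0.9,1]\text{ for all cells }k<u-P. \tag{A.14}$$

We prove by induction that, up to time $T$,
$$0\le X_{ik,t}\le2,\qquad\nu_t\in[0.85,1.05],\qquad\frac{50}m\le u_t-u_{t-1}\le\frac{200}m\quad(t\ge1). \tag{A.15}$$
The case $t=0$ follows from (A.14). Suppose that (A.15) holds up to some time $t<T$. Every stored point is one of $x_0,\dots,x_t$, so it satisfies the first two bounds.

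*The variable $u$.* By (2.1), the first term of (A.13) contributes $100g\tilde\nu/m$ to the step in $u$. Here $\tilde\nu$ is $\nu_t$ plus the difference of two averages of stored values of $\nu$, so $\tilde\nu\in[0.65,1.25]$. The second term contributes $O(b\alpha^2/\Lambda^2)=O(m^{-2})$. For large $m$, the step therefore lies in $[50/m,200/m]$. The coordinate $2\alpha+\Lambda u$ stays above $\alpha$, so the projection does not change it.

*The variables $X$.* Let $u^i$ be the $u$-coordinate of $\varphi^i_t$, and put
$$a_{ik}=\chi(u_t-k)-\chi(u^i-k)\in[0,1].$$
The estimate of the $X_{ik}$-derivative of the first term of (A.13) lies in $[3/32,6/32]$. The estimate for the second term is
$$-a_{ik}\mathbf 1_{i\in J_t}+\frac1m\big(a_{ik}-\operatorname{Av}a_{\cdot k}+\operatorname{Av}_ta_{\cdot k}\big).$$
Hence, for $m\ge64$, the value $X_{ik,t+1}$ is a projection onto $\{0\}\cup[1,\infty)$ of
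$$X_{ik,t}+g\big(a_{ik}\mathbf 1_{i\in J_t}-\theta\big)\qquad\text{for some }\theta\in[1/16,1/4].$$

Call $a_{ik}\mathbf 1_{i\in J_t}$ the *impulse* on $X_{ik}$. The impulses on a given coordinate telescope over time, so their sum is at most $1$. The update has four consequences.

- We have $X_{ik,t+1}\le\max\{1,X_{ik,t}+a_{ik}\mathbf 1_{i\in J_t}\}$, so the coordinate never exceeds $2$.
- A nonzero coordinate stays nonzero, because $1-1/4>1/2$.
- An impulse equal to $1$ makes the coordinate nonzero, because $0.9\cdot3/4>1/2$.
- Without impulses, a zero coordinate stays zero, and a nonzero one reaches $1$ within $18$ steps and stays there.

*The force $\nu$.* We verify the condition in (A.14) at time $t+1$. Cells with $k<0$ never receive an impulse, so all their coordinates remain equal to $1$.

Now let $0\le k<u_{t+1}-P$, and let $t_k$ be the first time at which $u\ge k+1$. Then $u_{t_k}\le k+2$, so
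$$t+1-t_k\ge(P-2)m/200\ge\tau+18 .$$
On $\mathcal E$, every index is sampled during $[t_k,t_k+\tau)$. After that, cell $k$ receives no impulses. Therefore $X_{ik,t+1}\in\{0,1\}$ for all $i$.

At most $m/50+1\le m/10$ iterates have $u\in(k,k+1)$, so at most $N/10$ indices are sampled at those times. Each remaining index has a stored point with $u\le k$ at time $t_k$. At its next sampling it receives an impulse equal to $1$. Thus $\operatorname{Av}(X_{\cdot k,t+1})\in[0.9,1]$, and (A.14) completes the induction.

**Step 4: nonstationarity.** The first coordinate lies in the interior of $[\alpha,\infty)$. Hence $\mathcal S(z_t)$ is at least the absolute value of the corresponding partial derivative of $H$:
$$\mathcal S(z_t)\ge\frac{\alpha^2}{\gamma_0\Lambda}\cdot\frac{N\nu_t}{32}=\frac{\sqrt{3200}}{32}\,\nu_t\,\varepsilon_0\ge\varepsilon_0 . \qquad ∎$$

### A.6 Proof of Theorem 4.2

Put $\kappa=\beta\Delta/\varepsilon^2$, and define
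$$\gamma_1=\begin{cases}\min\{2/\beta,\ K_0/\sigma\},&m\ge m_0,\\ 2/\beta,&m<m_0,\end{cases}\qquad T=\Big\lfloor\frac\Delta{4\gamma_1\varepsilon^2}\Big\rfloor\ge\frac\Delta{8\gamma_1\varepsilon^2}.$$
We build a direct sum of instances on disjoint groups of variables. Its components are still $\beta$-smooth, the initial gaps add, and the values of $\mathcal S^2$ add. Each group follows (1.3) on its own, with the common batches. For SAGA, every coordinate is constrained as in (1.1), with $\alpha=\gamma_1\varepsilon/\sqrt b$.

**Steps $\gamma\le\gamma_1$.** Take one scalar variable $w$. For SAGA it starts at $w_0=2\alpha$. For SVRG it is unconstrained and starts at $w_0=0$. Let all $H_i$ be the same function, whose derivative equals $-\varepsilon$ up to $w_0+\Delta/(4\varepsilon)$, then increases at rate $\beta$ to zero, and stays zero.

The gap is $\Delta/4+\varepsilon^2/(2\beta)\le\Delta/2$. On the linear part the estimators are exact. Thus $w_t=w_0+t\gamma\varepsilon$ and $\mathcal S\ge\varepsilon$ for all $t\le T$.

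**Steps $\gamma_1<\gamma\le2/\beta$.** This range is nonempty only if $m\ge m_0$ and $\gamma_1=K_0/\sigma<2/\beta$. In that case $\ell>K_0\sqrt b/4\ge2$. Cover the range by the intervals $[0.9\gamma_0,\gamma_0]$ with $\gamma_0=\gamma_1/0.9^k$, $k\ge1$, stopping at the first $\gamma_0\ge2/\beta$. There are $O(\log(N+\ell))$ such values of $\gamma_0$, and their sum is $O(1/\beta)$.

For SVRG, add the instance of Theorem 3.2 for each $\gamma_0$. The added gaps total
$$O\Big(\frac{\varepsilon^2}\beta\big(m\log(N+\ell)+\ell\big)\Big),$$
which is at most $\Delta/2$ for large $K$.

For SAGA and each $\gamma_0$, we have $\varepsilon_0=\varepsilon\gamma_1/\gamma_0\le\varepsilon$. Add $\lceil\varepsilon^2/\varepsilon_0^2\rceil\le2\varepsilon^2/\varepsilon_0^2$ copies of the instance of Theorem 4.1. These copies share their good event, and on it they jointly give $\mathcal S\ge\varepsilon$ up to time $T$. Since $N\le\kappa$ and $T\le N\kappa$, the added gaps total
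$$O\Big(\frac{\varepsilon^2}\beta N\log\kappa\Big)=\Delta\cdot O\Big(\frac{N\log\kappa}\kappa\Big)=\Delta\cdot O\Big(\frac{\log K}K\Big).$$
This is again at most $\Delta/2$ for large $K$.

The direct sum therefore has gap at most $\Delta$. For each $\gamma\in(0,2/\beta]$, with probability at least $9/10$, it satisfies $\mathcal S(z_t)\ge\varepsilon$ for all $t\le T$.

**Counting gradients.** For both estimators, $T$ iterations use at least $T\max\{b,N/\ell\}$ component gradients. We always have $1/\gamma_1\ge\beta/2$, so $Tb\ge b\kappa/16$. If $m\ge m_0$, we also have $1/\gamma_1\ge\sigma/K_0$, and so
$$\frac{TN}\ell\ge\frac{N\kappa}{4K_0\sqrt b}.$$
If $m<m_0$, then $N/\sqrt b\le m_0b$, and the first estimate suffices. In both cases, $T$ iterations use at least $c(b+N/\sqrt b)\kappa$ component gradients. ∎
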